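# Learning Competitive Equilibria for Arbitrary Preferences from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learning a competitive equilibrium with unrestricted preferences grow at least linearly with the number of goods or of preference types. We show that a logarithmic dependence suffices. Consider a market with $k$ goods, each with supply at least $\sigma$ per player, where players have budgets and arbitrary preferences. An $\varepsilon$-approximate equilibrium can be learned from $O(\sigma^{-1}\varepsilon^{-4}\log k\log\frac1\varepsilon)$ sampled players. The dependence on $k$ and $\sigma$ is optimal for $k\ge\sigma^{-2}$, and uniform convergence cannot achieve it. For fixed $\sigma$ and $\varepsilon$ our algorithm runs in polynomial time, with no restriction on the number of goods or players. The key is a compression scheme for equilibrium prices, based on revealed preference. We apply it to online allocation with logarithmic capacities, to learning from sampled bundles, and to exchange economies.

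## 1 Introduction

Prices are often set before most of the people who will face them have appeared. Suppose that a university allocates seats in $k$ courses by giving each student a budget of tokens. It sees the preferences of a few students, and must then commit to prices and to a rule for serving everyone else. How many students does it need to see?

When utilities are quasi-linear, equilibrium prices are the dual solution of a linear program, and methods for online optimization give bounds logarithmic in $k$. Budgets destroy this structure. An equilibrium is now a fixed point, and both obvious approaches run into trouble:

1. One may compute an equilibrium of the sample and appeal to uniform convergence, as in the framework of Jha and Zick [14]. This can require $\Omega(k)$ samples (Proposition 2.4).
2. One may move prices in the direction of observed excess demand. Such dynamics need not converge, even with perfect information [21].

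We take a third approach. Suppose that, at the current prices, a player can afford a bundle that she strictly prefers to what she receives in some fixed equilibrium. That bundle is unaffordable at the equilibrium prices, so raising its price is a step towards them. This holds for all preferences, and logarithmically many such steps suffice. We cannot recognize these steps without knowing the equilibrium, but there are few enough of them to guess.

### 1.1 Our Contributions

Our main result, Theorem 2.2, learns an approximate equilibrium of any Fisher market from a number of players logarithmic in $k$. It allows indivisible goods, complementarities, satiation and unequal budgets. Theorem 2.3 gives a lower bound with the same dependence on $k$ and $\sigma$ when $k\ge\sigma^{-2}$. We derive four consequences.

- Markets where every good's supply is a constant fraction of the population admit a randomized polynomial-time approximation scheme (Section 3.1).
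- When players arrive in random order, $\log k\cdot\mathrm{poly}(1/\varepsilon)$ copies of each good suffice to implement an approximate equilibrium online, however large the population is (Section 3.2).
- Players need only evaluate a random menu of bundles, whose size is nearly logarithmic in $k$ (Section 3.3).
- Exchange economies with bounded bundles admit additive approximations from $\log k\cdot\mathrm{poly}(1/\varepsilon)$ samples, with no assumption on supply (Appendix C).

Our approximation allows a small error in budgets. The output consists of anonymous item prices together with an allocation rule, and we do not claim that the prices alone coordinate the market.

### 1.2 Related Work

Jha and Zick [14] introduce PAC competitive equilibria and give an $O(k)$ bound on the number of sampled bundles. Their consistent outcomes come from Budish's nonconstructive theorem [4], and they leave efficient computation and lower bounds open. Viswanathan et al. [23] give consistent algorithms for several valuation classes, with welfare guarantees in place of a market-clearing requirement.

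Two works on sampled players are closest to ours. Hsu et al. [13] show that Walrasian prices for quasi-linear players generalize when each good has $\tilde O(k/\varepsilon^2)$ copies. Nguyen, Teytelboym and Vardi [19] treat ordinal preferences with budgets, and need capacities at least linear in the number of preference types. Their mechanism provides exact demand at perturbed budgets and has incentive guarantees, so our results do not subsume theirs.

Logarithmic capacities are known to be sufficient [1, 7, 12, 15] and necessary [2] for online packing programs. Once our prices are fixed, the remaining problem is such a program, and Section 2.4 follows the multiplicative-weights method of [1, 7, 12]. What is new is the way we find the prices.

Computing equilibria is PPAD-hard in general [5, 20]; see [6] for hardness with approximately optimal bundles. Algorithms for broad utility classes are known when the number of goods or of players is fixed [8, 11].

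Our price update is a form of Winnow [17], and the passage from mistake bounds to compression is classical [10]. Enumerating short descriptions recalls small-support Nash equilibria [16] and exhaustive sampling [3]. Proposition 2.4 adapts examples in which empirical risk minimization fails for convex problems [9, 22].

### 1.3 Classic Learning Tools

We use two standard facts. In both, $\zeta\in(0,1]$.

**Lemma 1.1.** *Let $Z_1,\dots,Z_R\in[0,1]$ be an adapted sequence with conditional means $\mu_r$, and let $t,\ell>0$.*

*(a) Each of the events $\pm\sum_r(Z_r-\mu_r)\ge t$ has probability at most $e^{-2t^2/R}$.*

*(b) The event $\sum_r Z_r\le(1-\zeta/2)\sum_r\mu_r-\ell/\zeta$ has probability at most $e^{-\ell}$.*

Part (a) is the Hoeffding–Azuma inequality. For (b), the conditional mean of $e^{-\zeta Z_r}$ is at most $e^{-\zeta(1-\zeta/2)\mu_r}$, and Markov's inequality applies to the resulting supermartingale.

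**Lemma 1.2.** *Let $w^1$ be the uniform distribution on $d$ coordinates, and let $w^{r+1}_j\propto w^r_j(1+\zeta g^r_j)$, where $g^r\in[0,1]^d$. For every probability vector $u$,*
$$\sum_r\big[(1-\zeta/2)\,u\cdot g^r-w^r\cdot g^r\big]\le\frac{\ln d}{\zeta}.$$

*Proof.* Step $r$ decreases $\mathrm{KL}(u\|w^r)$ by $\sum_j u_j\ln(1+\zeta g^r_j)-\ln(1+\zeta w^r\cdot g^r)$. Since $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, this is at least $\zeta$ times the $r$-th bracket. The divergence starts at no more than $\ln d$ and stays nonnegative. ∎

### 1.4 Competitive Equilibria in Fisher Markets

There are $k\ge2$ goods. A *player* $a$ has a finite set of bundles $X_a\subseteq[0,1]^k$ containing $0$, an arbitrary valuation $v_a:X_a\to\mathbb R$, and a budget $\beta_a\in[0,1]$. Indivisible goods correspond to $X_a\subseteq\{0,1\}^k$. For prices $p\in\mathbb R^k_+$ and $t\ge0$, her *demand* $d_a(p,t)$ is a most valuable bundle among those costing at most $t$. Throughout, ties are broken in a fixed order.

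A *market* consists of a distribution $\mathcal D$ over players and a known per-player supply $s\in[\sigma,1]^k$, where $\sigma>0$. An *outcome* $\langle\pi,p\rangle$ consists of prices and a randomized rule $\pi$ that maps each player $a$ to a bundle in $X_a$. It is *feasible* if $\mathbb E[\pi(a)]\le s$, where the expectation is over $a\sim\mathcal D$ and the rule's coins. In a competitive equilibrium, the outcome is feasible, everyone receives a best affordable bundle, and unsold goods are free.

## 2 A PAC Framework for Markets with Sampled Players

We measure a player's distance from her demand in money. The *local loss* of giving $x$ to $a$ at prices $p$ is
$$\lambda(a,p,x)=\max\Big(\{0,\ p\cdot x-\beta_a\}\cup\{\beta_a-p\cdot y:\ y\in X_a,\ v_a(y)>v_a(x)\}\Big).$$
Thus $\lambda\le\gamma$ means that $x$ costs at most $\beta_a+\gamma$, and is at least as good as every bundle costing less than $\beta_a-\gamma$. The *loss* of an outcome adds the value of the unsold goods:
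$$L_{\mathcal D}(\pi,p)=\mathbb E[\lambda(a,p,\pi(a))]+p\cdot\big(s-\mathbb E[\pi(a)]\big).$$

**Definition 2.1.** An outcome is an *$\varepsilon$-equilibrium* if it is feasible and its loss is at most $\varepsilon$. An *$(\varepsilon,\delta)$-PAC solver* takes i.i.d. players from any unknown $\mathcal D$, and outputs an $\varepsilon$-equilibrium with probability at least $1-\delta$.

Both terms of the loss are nonnegative for feasible outcomes. In particular, an $\varepsilon^2$-equilibrium satisfies $\Pr[\lambda>\varepsilon]\le\varepsilon$, a guarantee of the zero-one kind used in [14]. We assume $\varepsilon,\delta\in(0,\frac12]$. Running times refer to rational inputs, with each $X_a$ given as a ranked list.

**Theorem 2.2.** *There is an $(\varepsilon,\delta)$-PAC solver with sample complexity*
$$O\!\left(\frac{\log(k/\delta)\,\log(1/\varepsilon)}{\sigma\,\varepsilon^4}\right).$$
*Its running time is $(k/\delta)^{O(\log(1/\varepsilon)/(\sigma\varepsilon^2))}$ times a polynomial in the input size, and its prices satisfy $p\cdot s\le1$.*

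**Theorem 2.3.** *Let $B\ge1$ and $K\ge16$ be integers, let $k=BK$, and let every good have supply $\sigma=1/(2B)$. For $\varepsilon\le1/32$, every $(\varepsilon,\frac13)$-PAC solver needs at least $\ln(2\sigma k)/(2^{13}\sigma\varepsilon^2)$ samples.*

We prove Theorem 2.2 in this section and Theorem 2.3 in Appendix A.

The sample bound does not depend on $|X_a|$, so it extends to compact $X_a$ and continuous $v_a$. Keep $0$ and one best bundle from each closed cell of a grid of mesh $\sigma\varepsilon$. Since $\|p\|_1\le1/\sigma$, this changes $\lambda$ by at most $\varepsilon$. For a concave valuation with $v_a(0)=0$ and $\beta_a=1$, local loss $\gamma$ guarantees a $1-\gamma$ fraction of the best affordable value.

It is convenient to write $c(a,p,x)=\lambda(a,p,x)-p\cdot x$. As $p\cdot x-\beta_a\le\lambda\le\max\{p\cdot x,\beta_a\}$, we have
$$c(a,p,x)\in[-1,1],\qquad L_{\mathcal D}(\pi,p)=\mathbb E[c(a,p,\pi(a))]+p\cdot s.\tag{1}$$

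### 2.1 Consistent Solvers and the Barrier of Dimension

A sample $T=(a_1,\dots,a_m)$ defines a market with supply $s$ in which each index has weight $1/m$. We denote its loss by $\hat L_T$. Following [14], call an outcome *consistent* if it is feasible for this market and has zero loss there. Consistency alone cannot yield Theorem 2.2.

**Proposition 2.4.** *Let $k$ be a multiple of $16$, and let every good have supply $1/8$. There is a distribution $\mathcal D$ with the following property. If $m\le k/16$, then with probability at least $1-1/e$ some consistent outcome has prices $p$ such that $L_{\mathcal D}(\pi,p)\ge3/8$ for every feasible $\pi$.*

The proof is in Appendix A. We will nevertheless use a consistent outcome in the analysis, choosing one in which players do not waste money. Let $D_a(p)$ be the set of $x\in X_a$ such that $p\cdot x\le\beta_a$ and, for all $y\in X_a$,
$$v_a(y)>v_a(x)\Rightarrow p\cdot y\ge\beta_a,\qquad v_a(y)\ge v_a(x)\Rightarrow p\cdot y\ge p\cdot x.\tag{2}$$

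**Lemma 2.5.** *For every sample $T$ there are prices $p^*$ and lotteries $\pi^*_i$ over $D_{a_i}(p^*)$ whose mean bundle $z=\frac1m\sum_i\mathbb E[\pi_i^*]$ satisfies $z\le s$ and $p^*\cdot z=p^*\cdot s\le1$.*

*Proof.* The set $D_a(p)$ contains the cheapest of the best affordable bundles, so it is nonempty. It has a closed graph, because $X_a$ is finite and the conditions on $p$ are weak inequalities.

Consider pairs of prices $p\in[0,2/\sigma]^k$ and lottery profiles, with mean bundle $z$. Map such a pair to all pairs whose prices $p'$ maximize $p'\cdot(z-s)$ over the box, and whose lotteries are supported on the sets $D_{a_i}(p)$. Kakutani's theorem gives a fixed point $(p^*,\pi^*)$. Affordability gives $p^*\cdot z\le1$. If $z_j>s_j$, then $p_j^*=2/\sigma$ and $p^*\cdot z>2$, a contradiction. If $z_j<s_j$, then $p_j^*=0$. ∎

### 2.2 A Compression Scheme for Prices

Fix the parameters
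$$\zeta=\frac1{\lceil45/\varepsilon\rceil},\qquad \ell=\ln\frac{k+3}{\delta},\qquad R=\Big\lceil\frac{8\ell}{\sigma\zeta^2}\Big\rceil,$$
$$N=\zeta^{-1}(1+\zeta^{-2})^R,\qquad m=\Big\lceil\frac{2(\ln N+\ell)}{\zeta^2}\Big\rceil.$$

To *raise* $p$ along a bundle $y$, multiply each $p_j$ by $1+\zeta\sigma y_j/s_j$, and then rescale all prices so that $p\cdot s$ is unchanged.

For each round $r\in[R]$, draw a *panel* of $1/\zeta$ independent uniform indices from $[m]$, independently of $T$. An *advice string* consists of a value $W\in\{\zeta,2\zeta,\dots,1\}$ and one instruction per round. An instruction is either "pass", or a position in that round's panel together with an amount $t\in\{0,\zeta,\dots,1-\zeta\}$. There are $N$ advice strings.

Each string determines a *candidate* price vector. Start from $p_j=W/(ks_j)$. In each round that is not a pass, let $a$ be the indicated player and raise $p$ along $d_a(p,t)$. The candidate is the final vector, and it satisfies $p\cdot s=W\le1$.

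**Lemma 2.6 (Compression).** *For every $T$, with probability at least $1-e^{-\ell}$ over the panels, some candidate $p$ satisfies $\hat L_T(\pi^*,p)\le7\zeta$.*

*Proof.* Take $p^*,\pi^*$ from Lemma 2.5, and choose $W$ with $p^*\cdot s\le W\le p^*\cdot s+\zeta$. Call a pair $(a,t)$ *useful* at $p$ if
$$p^*\cdot d_a(p,t)\ge t+\zeta.$$
Call $a$ *settled* at $p$ if no permitted $t$ makes $(a,t)$ useful.

*Step 1: there are few useful raises.* The vector $w_j=p_js_j/W$ follows the update of Lemma 1.2, with $g_j=\sigma y_j/s_j\in[0,1]$. Choose a probability vector $u$ with $u_j\ge p_j^*s_j/W$ for all $j$. If $(a,t)$ is useful and $y=d_a(p,t)$, then
$$(1-\zeta/2)\,u\cdot g-w\cdot g\ \ge\ \frac{\sigma}{W}\big[(1-\zeta/2)(t+\zeta)-t\big]\ \ge\ \frac{\sigma\zeta}{2},$$
because $t+\zeta\le1$ and $W\le1$. A sequence consisting only of useful raises therefore has length at most $2\ln k/(\sigma\zeta^2)\le R/4$.

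*Step 2: some string settles almost everyone.* We build the string round by round. A round is *active* if more than $\zeta m$ sampled players are unsettled. If the round is active and its panel contains an unsettled player, use a useful pair for her. Otherwise, pass.

Let $Z_r=0$ if round $r$ is active and passes, and $Z_r=1$ otherwise. Its conditional mean is at least $1-(1-\zeta)^{1/\zeta}\ge1/2$. Prices never change after an inactive round. Hence, if more than $\zeta m$ players are unsettled at the end, all rounds were active, and Step 1 gives $\sum_rZ_r\le R/4$. By Lemma 1.1(a), this has probability at most $e^{-R/8}\le e^{-\ell}$. Assume that it does not happen, and let $p$ be the resulting candidate.

*Step 3: settled players find no bargains.* Let $a$ be settled, $y\in X_a$ and $b\le1$. Suppose that every bundle she likes at least as much as $y$ costs at least $b$ under $p^*$. We claim that $p\cdot y\ge b-2\zeta$.

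Otherwise, round $p\cdot y$ up to a multiple $t$ of $\zeta$. Then $t+\zeta<b\le1$, so $t$ is permitted. The bundle $d_a(p,t)$ is at least as good as $y$, so it costs at least $b>t+\zeta$ under $p^*$. This makes $(a,t)$ useful, a contradiction.

Together with (2), the claim shows that every $x\in D_a(p^*)$ satisfies
$$p\cdot x\ge p^*\cdot x-2\zeta,\qquad p\cdot y\ge\beta_a-2\zeta\ \text{ whenever } v_a(y)>v_a(x).\tag{3}$$

*Step 4: market clearing controls overspending.* The inequalities (3) bound prices only from below. The fixed total value $p\cdot s$ supplies the other direction. Draw a uniform index $i$ and $x\sim\pi_i^*$, and put $\Delta=(p-p^*)\cdot x$. Let $\Delta^+$ and $\Delta^-$ be its positive and negative parts.

For a settled player, (3) and $p^*\cdot x\le\beta_a$ give $\Delta^-\le2\zeta$ and $\lambda\le\Delta^++2\zeta$. For any player, $\Delta^-\le1$ and $\lambda\le\Delta^++1$. Therefore
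$$\mathbb E\Delta^-\le3\zeta,\qquad \mathbb E\lambda\le\mathbb E\Delta^++3\zeta.$$
Since $p^*\cdot z=p^*\cdot s$, the unsold goods are worth
$$p\cdot(s-z)=W-p^*\cdot s-\mathbb E\Delta\le4\zeta-\mathbb E\Delta^+.$$
Adding the last two bounds gives $\hat L_T(\pi^*,p)\le7\zeta$. ∎

The candidate need not be close to $p^*$. It only has to support the same allocation approximately.

### 2.3 Generalization Beyond Uniform Convergence

The lotteries $\pi^*$ are defined only on the sample, and we have not compressed them. We avoid the need to do so by testing prices through a dual quantity. Let $Q=\{q\in\mathbb R^k_+:q\cdot s\le3\}$, and define
$$\phi(a,p,q)=\min_{x\in X_a}\big[c(a,p,x)+q\cdot x\big],$$
$$\Gamma_{\mathcal D}(p)=\max_{q\in Q}\Big\{\mathbb E[\phi(a,p,q)]+(p-q)\cdot s\Big\}.$$
By (1) and $0\in X_a$, we have $\phi\in[-1,1]$. The maximum exists because $\phi$ is Lipschitz in $q$. Let $\hat\Gamma_T(p)$ be the same quantity for the sample market. It is the value of a linear program.

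For any feasible $\pi$, we have $\mathbb E\phi\le\mathbb E[c(a,p,\pi(a))]+q\cdot s$. By (1), the dual quantity is therefore at most the loss of $\pi$. In particular,
$$\hat\Gamma_T(p)\le\hat L_T(\pi^*,p).\tag{4}$$

**Lemma 2.7.** *With probability at least $1-e^{-\ell}$, every candidate $p$ satisfies $\Gamma_{\mathcal D}(p)\le\hat\Gamma_T(p)+2\zeta$.*

*Proof.* Fix the panels and an advice string. They determine a set $I$ of at most $R$ indices, and the candidate depends only on $(a_i)_{i\in I}$. Condition on these players. Let $q$ attain $\Gamma_{\mathcal D}(p)$, and put $\mu=\mathbb E[\phi(a,p,q)]$.

The other players are still i.i.d. By Lemma 1.1(a),
$$\sum_{i\notin I}\big(\phi(a_i,p,q)-\mu\big)\ge-\zeta m$$
except with probability $e^{-m\zeta^2/2}\le e^{-\ell}/N$. The indices in $I$ contribute at least $-2R\ge-\zeta m$, where we used $\ln N\ge R$. Substituting this $q$ into $\hat\Gamma_T(p)$ proves the inequality for this string. A union bound over the $N$ strings completes the proof. ∎

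### 2.4 From Prices to Allocations

**Lemma 2.8.** *Suppose that $p\cdot s\le1$ and $\Gamma_{\mathcal D}(p)\le9\zeta$. From $R$ fresh players one can compute, in polynomial time, a rule $\pi$ such that $\langle\pi,p\rangle$ is a $45\zeta$-equilibrium with probability at least $1-(k+1)e^{-\ell}$.*

*Proof.* Let $x(a,q)$ be the minimizer in $\phi(a,p,q)$. Comparing it with the empty bundle shows that $q\cdot x(a,q)\in[0,2]$.

Run the update of Lemma 1.2 on the coordinates $0,1,\dots,k$. In round $r$, set $q_j^r=3w_j^r/s_j$ for $j\ge1$, so that $q^r\in Q$. Draw a fresh player $a'_r$, put $x^r=x(a'_r,q^r)$, and use $g_0^r=\sigma$ and $g_j^r=\sigma x_j^r/s_j$. Then
$$w^r\cdot g^r=\sigma\Big(1+\tfrac13\,q^r\cdot(x^r-s)\Big).\tag{5}$$

Let $\pi_0$ choose $r\in[R]$ uniformly and give $x(a,q^r)$ to $a$. Define
$$z^r=\mathbb E_{a\sim\mathcal D}[x(a,q^r)],\qquad \bar z=\frac1R\sum_rz^r,\qquad A=\frac1R\sum_rq^r\cdot(z^r-s).$$
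Let $\theta\ge0$ be the least number with $\bar z\le(1+\theta)s$.

We have $\ell/(\zeta\sigma R)\le\zeta/8$. By Lemma 1.1, except with probability $(k+1)e^{-\ell}$,
$$\frac1R\sum_rq^r\cdot(x^r-s)\le A+\zeta,\qquad \frac1{\sigma R}\sum_rg_j^r\ge\Big(1-\frac\zeta2\Big)\frac{\bar z_j}{s_j}-\frac\zeta8\quad\text{for all } j\ge1.$$
For $j=0$, the average $\frac1{\sigma R}\sum_r g^r_0$ equals $1$. Apply Lemma 1.2 with $u$ concentrated on each coordinate in turn, and divide by $\sigma R$. Using (5), we obtain
$$(1-\zeta)(1+\theta)\le1+\frac{A+\zeta}{3}+\frac\zeta4\le1+\frac A3+\zeta.$$
As $\zeta\le1/3$, this gives $A\ge2\theta-6\zeta$.

Next, substitute each $q^r$ into the definition of $\Gamma_{\mathcal D}(p)$ and average. By (1),
$$L_{\mathcal D}(\pi_0,p)+A\le\Gamma_{\mathcal D}(p)\le9\zeta.$$
On the other hand, $L_{\mathcal D}(\pi_0,p)\ge p\cdot(s-\bar z)\ge-\theta$. These inequalities imply $\theta\le15\zeta$ and $L_{\mathcal D}(\pi_0,p)\le15\zeta$.

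Finally, let $\pi$ give the empty bundle with probability $15\zeta$, and follow $\pi_0$ otherwise. It is feasible because $(1-15\zeta)(1+15\zeta)\le1$. By (1), its loss exceeds that of $\pi_0$ by at most $30\zeta$. ∎

*Proof of Theorem 2.2.* Draw $T$ and the panels, enumerate the $N$ candidates, and choose one minimizing $\hat\Gamma_T$. By Lemma 2.6, (4) and Lemma 2.7, it satisfies $\Gamma_{\mathcal D}(p)\le9\zeta$ except with probability $2e^{-\ell}$. Now apply Lemma 2.8. The loss is at most $45\zeta\le\varepsilon$, and the total failure probability is at most $(k+3)e^{-\ell}=\delta$.

The solver uses $m+R=O(R\zeta^{-2}\log\frac1\zeta)$ players. Each candidate requires at most $R$ demand computations and one linear program, on rationals of polynomial length. Substituting the values of $R$ and $N$ gives the stated bounds. ∎

Only the enumeration is expensive. Given prices $p^*$ as in Lemma 2.5, Step 2 of Lemma 2.6 constructs a good string directly, and the solver becomes polynomial in all parameters. Thus one call to a solver for the sample market suffices, provided that its prices are compressed before they are used.

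## 3 Learning Equilibria in Specific Market Models

We now apply Theorem 2.2 in three settings. A fourth, exchange economies, appears in Appendix C.

### 3.1 Serving Every Player and Clearing Every Good

Our loss averages over players and weights goods by their prices. Both relaxations can be removed, at a polynomial cost in $1/(\sigma\varepsilon)$ and with a small error in supply.

**Theorem 3.1.** *From $\log(k/\delta)\cdot\mathrm{poly}(1/(\sigma\varepsilon))$ samples one can compute an outcome that, with probability at least $1-\delta$, satisfies:*

*(a) $\lambda(a,p,x)\le\varepsilon$ for every player $a$ and every bundle $x$ that $\pi$ may give her;*

*(b) $\mathbb E[\pi_j(a)]\le(1+\varepsilon)s_j$ for every good $j$;*

*(c) $\mathbb E[\pi_j(a)]\ge(1-\varepsilon)s_j$ whenever $p_j>0$.*

*The running time is $(k/\delta)^{\mathrm{poly}(1/(\sigma\varepsilon))}$ times a polynomial in the input size.*

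*Proof.* Learn a $(\sigma\varepsilon^2/8)$-equilibrium with failure probability $\delta/2$, and let $z\le s$ be its mean bundle. By Chernoff bounds, $O(\log(k/\delta)/(\sigma\varepsilon^2))$ further players estimate every $z_j$ within $\varepsilon s_j/8$, except with probability $\delta/2$.

Let $J$ be the set of goods whose estimate is below $(1-3\varepsilon/8)s_j$. Goods outside $J$ have $z_j\ge(1-\varepsilon/2)s_j$. Goods in $J$ have $s_j-z_j\ge\varepsilon\sigma/4$, so the bound on unsold value gives $\sum_{j\in J}p_j\le\varepsilon/2$.

Whenever the rule assigns a bundle with $\lambda>\varepsilon/2$, assign $d_a(p,\beta_a)$ instead. By Markov's inequality this happens with probability at most $\sigma\varepsilon/4$, so each $z_j$ changes by at most $\varepsilon s_j/4$. Then set the prices in $J$ to zero. This changes the cost of any bundle, and hence any local loss, by at most $\varepsilon/2$. All three conditions follow. ∎

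Taking $\mathcal D$ uniform over an explicitly given set of players gives a randomized polynomial-time approximation scheme, with lottery allocations, for every fixed $\sigma$.

### 3.2 Online Allocation with Logarithmic Capacities

Suppose that $n$ arbitrary players arrive in uniformly random order, and each must be served on arrival. Good $j$ has $\kappa_j\le n$ units. The number of players and the capacities are known in advance. Here the dependence on $\sigma$ disappears from the requirement.

**Theorem 3.2.** *There is an absolute constant $\alpha$ such that, if*
$$\min_j\kappa_j\ge\alpha\,\varepsilon^{-5}\log(k/\delta)\log(1/\varepsilon),$$
*an online algorithm chooses a single price vector $p$ and bundles $x_1,\dots,x_n$ that, with probability at least $1-\delta$, satisfy*
$$\sum_ix_i\le\kappa,\qquad \sum_i\lambda(a_i,p,x_i)+p\cdot\Big(\kappa-\sum_ix_i\Big)\le\varepsilon n.$$

*Proof.* Let $\mathcal D$ be uniform over the $n$ players, and let $s=\kappa/n$ and $\sigma=\min_j s_j$. For large $\alpha$, the solver with parameters $(\varepsilon/6,\delta/2)$ needs $m_0\le\varepsilon n/6$ samples.

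Give the first $m_0$ arrivals the empty bundle, and use them to simulate i.i.d. draws from $\mathcal D$. After $i$ distinct players have been used, repeat a uniformly chosen one with probability $i/n$, and otherwise use the next arrival.

Suppose that the solver succeeds. Let $\pi'$ give the empty bundle with probability $\varepsilon/6$, and follow the learned rule otherwise. By (1), its loss is at most $\varepsilon/2$. Imagine applying $\pi'$ to all $n$ players with fresh independent coins. The expected consumption is at most $(1-\varepsilon/6)\kappa$, so good $j$ is over-allocated with probability $e^{-\Omega(\varepsilon^2\kappa_j)}$. The average of $c$ exceeds its mean by $\varepsilon/6$ with probability $e^{-\Omega(\varepsilon^2n)}$. For large $\alpha$, these probabilities sum to at most $\delta/2$.

The algorithm uses these bundles for everyone after the first $m_0$ arrivals. Emptying the first $m_0$ bundles preserves feasibility, and by (1) it adds at most $2m_0/n\le\varepsilon/3$ to the average loss. The total is at most $\varepsilon/2+\varepsilon/6+\varepsilon/3=\varepsilon$. ∎

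### 3.3 PAC Equilibria from Sampled Bundles

In the model of Jha and Zick, valuations are observed only on bundles drawn from an unknown distribution $\mathcal B$. We allow both bundles and players to be sampled. Players have arbitrary valuations on $\{0,1\}^k$. We draw a *menu* of $M$ bundles from $\mathcal B$. Every player, sampled or new, reports only her budget and her ranking of the menu and the empty bundle.

**Theorem 3.3.** *Let $H=\log(k/\delta)/(\sigma\varepsilon^5)$. Run the solver of Theorem 2.2 with accuracy $\varepsilon^2$ on the market restricted to the menu. There is a menu size $M=O(H\log H)$ for which the following holds with probability at least $1-2\delta$. The outcome is feasible, its unsold goods are worth at most $\varepsilon^2$, and*
$$\Pr_{a\sim\mathcal D,\ y\sim\mathcal B}\Big[p\cdot\pi(a)>\beta_a+\varepsilon\ \text{ or }\ \big(p\cdot y<\beta_a-\varepsilon\text{ and }v_a(y)>v_a(\pi(a))\big)\Big]\le3\varepsilon.$$

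The proof, given in Appendix B, uses the fact that the output prices are determined by $R$ menu bundles. With $n$ players and one unit of each good we have $\sigma=1/n$, so for fixed accuracy the menu size is nearly linear in $n\log k$. This compares with $O(k)$ in [14]. Our guarantee allows budget slack, averages over players, and is feasible in expectation.

## 4 Conclusions and Future Work

Approximate competitive equilibria can be learned from exponentially fewer samples than uniform convergence requires. No substitutability or convexity is needed. It is enough that each player chooses according to a preference order, because her choices then reveal which bundles are underpriced.

Our bounds are not tight in $\varepsilon$, whose exponent lies between $2$ and $4$. The running time is exponential in $1/\sigma$, so for thin markets we obtain a sample bound and a reduction to solving the sample market, but no efficient algorithm. It would also be interesting to identify other solution concepts whose fixed points can be compressed in this way.

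# Appendix

## A Missing Proofs for Section 2

*Proof of Theorem 2.3.* Put $\gamma=8\varepsilon\le1/4$. Split the goods into $B$ blocks of size $K$. In each block $b$, independently choose a uniformly random *hidden* good $h_b$.

A player picks a uniform block $b$ and a random bundle $y$ inside it. The bundle contains $h_b$ with probability $\frac12+\gamma$ and each other good of the block with probability $\frac12-\gamma$, independently. She has budget $1$ and $X_a=\{0,y\}$, and she strictly prefers $y$ if it is nonempty.

Consider any feasible outcome, and let $P_b$ be the total price of block $b$. Each non-hidden good has at least $\gamma/B$ unsold. The players who want $h_b$ have mass $(\frac12+\gamma)/B$, so a mass of at least $\gamma/B$ of them receive nothing. Each of these has local loss at least $(1-P_b)^+$. Hence
$$L_{\mathcal D}(\pi,p)\ge\frac\gamma B\sum_b\big[P_b-p_{h_b}+(1-P_b)^+\big].$$

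Let $\hat h_b$ be a most expensive good in block $b$. If $\hat h_b\ne h_b$, then $p_{h_b}\le P_b/2$, and the $b$-th bracket is at least $1/2$. An $\varepsilon$-equilibrium therefore identifies at least $3/4$ of the hidden goods. Since the solver succeeds with probability at least $2/3$, some block satisfies $\Pr[\hat h_b=h_b]\ge1/2$. If $T$ is its sample, of size $m$, Fano's inequality gives
$$I(h_b;T)\ge\tfrac12\ln K-\ln2\ge\tfrac14\ln K.$$

To bound this information from above, reveal the other hidden goods and each player's block. Compare with the distribution in which all goods of block $b$ have probability $\frac12-\gamma$. This gives
$$I(h_b;T)\le\frac mB\,\mathrm{KL}\big(\tfrac12+\gamma\,\big\|\,\tfrac12-\gamma\big)=\frac{2\gamma m}{B}\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2m}{B}.$$
Thus $m\ge B\ln K/(64\gamma^2)$, which is the stated bound. ∎

*Proof of Proposition 2.4.* Identify bundles in $\{0,1\}^k$ with sets. By Hoeffding's inequality, a random $k/2$-set meets a fixed $k/2$-set in more than $3k/8$ goods with probability at most $e^{-k/16}$. Greedy selection therefore gives a family $\mathcal F$ of at least $e^{k/16}$ such sets, with $|S\setminus S'|\ge k/8$ for distinct members.

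A player has budget $1$ and *wishes for* each member of $\mathcal F$ independently with probability $1/2$. She values a bundle at $1$ if it contains a set that she wishes for, and at $0$ otherwise.

With probability at least $1-(1-2^{-m})^{|\mathcal F|}\ge1-1/e$, some $S^*\in\mathcal F$ is wished for by no sampled player. Price the goods in $S^*$ at $0$ and the others at $16/k$. Every other member of $\mathcal F$ then costs at least $2$. Give each sampled player a uniformly random set of $k/16$ goods outside $S^*$. This costs exactly $1$ and sells all priced goods, so the outcome is consistent.

Under $\mathcal D$, half of the players wish for $S^*$. A feasible rule gives a superset of $S^*$ to a mass of at most $1/8$. Each remaining player who wishes for $S^*$ either receives value $0$ while $S^*$ is free, or receives a bundle costing at least $2$. In both cases her local loss is at least $1$, so the loss is at least $3/8$. ∎

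## B Missing Proofs for Section 3

*Proof of Theorem 3.3.* Condition on the menu. By Theorem 2.2, the output is an $\varepsilon^2$-equilibrium of the restricted market, except with probability $\delta$. It remains to control bundles outside the menu.

For prices $p$ and a player $a$, call $y$ *cheap* if $p\cdot y<\beta_a-\varepsilon$. Let $Z_a(p)$ be the $\mathcal B$-mass of cheap bundles that she strictly prefers to every cheap menu bundle.

At accuracy $\varepsilon^2$ we have $R=\Theta(\varepsilon H)$. Raising along the empty bundle has no effect. The output prices are therefore described by $W$ and $R$ entries, each a menu index or a blank. There are at most $\zeta^{-1}(M+1)^R$ such descriptions.

Fix a description and condition on the bundles that it names. This fixes $p$ and leaves at least $M-R$ independent menu bundles. Fix also a player $a$. If her cheap bundles have mass at most $\varepsilon$, then $Z_a(p)\le\varepsilon$. Otherwise, take the largest value $t$ for which $\{y\text{ cheap}:v_a(y)\ge t\}$ has mass greater than $\varepsilon$. If the menu meets this set, then again $Z_a(p)\le\varepsilon$. Hence $Z_a(p)>\varepsilon$ has probability at most $e^{-\varepsilon(M-R)}$.

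Average over $a$, apply Markov's inequality, and take a union bound over descriptions. The probability that some description has $\Pr_a[Z_a(p)>\varepsilon]>\varepsilon$ is at most
$$(\zeta\varepsilon)^{-1}(M+1)^R\,e^{-\varepsilon(M-R)}.$$
This is at most $\delta$ for a suitable $M=O\big(\frac R\varepsilon\log\frac R\varepsilon\big)=O(H\log H)$. Outside this event, the output prices satisfy $\mathbb E_a[Z_a(p)]\le2\varepsilon$.

The local loss in the restricted market exceeds $\varepsilon$ with probability at most $\varepsilon$. When it does not, $\pi(a)$ costs at most $\beta_a+\varepsilon$ and is at least as good as every cheap menu bundle. Any cheap bundle better than $\pi(a)$ is then counted in $Z_a(p)$. The total probability is at most $3\varepsilon$. ∎

## C PAC Equilibria in Exchange Economies

### C.1 Exchange Economies

A player now has a finite set $X_a\subseteq[0,1]^k$, a valuation $v_a$, and an *endowment* $e_a\in X_a$. Since players can be satiated, we use the standard notion of equilibrium with a common dividend [18]. We normalize the prices and the dividend to sum to one. Thus $\|p\|_1\le1$, and the local loss is computed with the budget
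$$\beta_a(p)=p\cdot e_a+(1-\|p\|_1).$$

### C.2 Learning Equilibria in Exchange Economies

**Theorem C.1.** *From $\log(k/\delta)\cdot\mathrm{poly}(1/\varepsilon)$ sampled players one can compute an outcome with the following properties, with probability at least $1-\delta$. Every player always has local loss at most $\varepsilon$. The excess demand $\mathbb E[\pi_j(a)-e_{a,j}]$ is at most $\varepsilon$ for every good, and at least $-\varepsilon$ whenever $p_j>0$. The running time is $(k/\delta)^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Form a Fisher market in which all budgets and supplies equal $1/2$. Replace each $x\in X_a$ by $y=(x-e_a+\mathbf 1)/2\in[0,1]^k$, with the same value. If $0$ is not among these bundles, add it as a *dummy*, ranked strictly last. We have
$$p\cdot y-\tfrac12=\tfrac12\big(p\cdot x-\beta_a(p)\big).$$
For genuine bundles, local losses and excess demands in the exchange economy are thus twice those in the Fisher market.

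Apply Theorem 3.1 with accuracy $\eta=\varepsilon/11$. Let $P=\|p\|_1$, and let $\theta$ be the probability of receiving a dummy. Conditions (a) and (c) bound the expected spending from both sides, giving
$$(1-\eta)P/2\le(1-\theta)(\tfrac12+\eta).$$
In particular, $P\le1+4\eta$.

If $\theta>0$, then some player receives a dummy with local loss at most $\eta$. She prefers the image $\mathbf 1/2$ of her endowment, so $P/2\ge\frac12-\eta$. The displayed inequality then gives
$$1-\theta\ge\frac{(1-\eta)(1-2\eta)}{1+2\eta}\ge1-5\eta.$$
Hence $\theta\le5\eta$ in all cases.

Divide the prices by $\max\{1,P\}$. Each bundle's cost changes by at most $4\eta$, so all local losses are now at most $5\eta$. Replace every dummy by the player's best affordable bundle. This bundle is genuine, since $\mathbf 1/2$ is now affordable, and the replacement increases each mean demand by at most $5\eta$. Back in the exchange economy, local losses are at most $10\eta$, and the required bounds on excess demand hold with error $2(\eta/2+5\eta)=\varepsilon$. ∎
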